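\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\large\bf CHATTERING OF MINIMAL NORM CONTROLS FOR THE CAHN-HILLIARD SYSTEM WITH FINITELY MANY OBSERVATION POINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a control of least $L^\infty$ norm switches when it drives the Cahn-Hilliard system to given values at finitely many points of a smooth bounded domain of dimension at most three. The control is distributed over an open set, or acts at finitely many actuators distinct from the observation points. For the system linearised at a constant state we prove, with no geometric assumption, that every nonzero minimal control switches infinitely often, at almost every point of the open set or at one actuator at least. The switching times satisfy $T-t_n\sim\kappa\rho^4n^{-3}$ with $\kappa=81\sqrt3/(2048\pi^3)$. The length $\rho$ is the geodesic distance to the nearest observation point with nonzero multiplier, whenever that point is unique. We obtain a sharper form of this law for the semilinear system with any $C^3$ potential, including the double well, provided that almost every control point sees the observation points along straight segments of distinct lengths. In the linear problem, it also follows that nonnegative controls reach every target that signed controls reach.
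\end{abstract}

\setcounter{section}{1}
\section*{Introduction}

Throughout, $\Omega\subset\R^d$, $1\le d\le3$, is a smooth, bounded, connected open set and $Q=\Omega\times(0,T)$. The controlled Cahn-Hilliard system reads
\begin{equation}\label{CH}
\begin{aligned}
\varphi'+\Delta^2\varphi-\Delta F'(\varphi)&=U\nu &&\text{in }Q,\\
\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\Delta\varphi&=0&&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)&=\varphi_0&&\text{in }\Omega .
\end{aligned}
\end{equation}
The model potential is the double well $F(s)=(1-s^2)^2/2$. The state is observed at time $T$ on a set $\mathcal D=\{x_1,\dots,x_k\}\subset\Omega$. The measure $\nu$ is either Lebesgue measure on a nonempty open set $O\subset\Omega$ (distributed control) or a finite sum $\sum_j\delta_{y_j}$ with $y_j\in\Omega\setminus\mathcal D$ (pointwise control). Controls belong to $\mathcal U=L^\infty(Q;\nu\otimes dt)$, with norm $\|\cdot\|_\infty$. We write
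\[
\mathcal E(U)=(\varphi(x_1,T),\dots,\varphi(x_k,T)),
\]
and call $U$ \emph{minimal} if no control $V$ with $\|V\|_\infty<\|U\|_\infty$ satisfies $\mathcal E(V)=\mathcal E(U)$. A control of least norm subject to $|\mathcal E(U)-\omega|^2\le\epsilon$ is minimal in this sense.

Dharmatti and Greeshma \cite{DG} study the latter constraint by the duality method of \cite{FPZ,DR}. Their controls for the linearised system are multiples of $\sgn\xi_f$, where $\xi_f$ is the adjoint state with terminal value $\sum_if_i\delta_{x_i}$. We ask how many times such a control changes sign. For the heat equation with one observation point it never does, since the heat kernel is positive. For the Cahn-Hilliard system we find infinitely many switches, at times $t_n$ which obey
\begin{equation}\label{law}
T-t_n\sim\kappa\,\frac{\rho^4}{n^3}\quad(n\to\infty),\qquad \kappa=\frac{81\sqrt3}{2048\,\pi^3}.
\end{equation}
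Here $\rho$ is a length attached to the control point and to the multiplier $f$.

The accumulation of switching times is known as chattering, or Fuller's phenomenon. See \cite{ZB} for ordinary differential equations and \cite{Man} for a vibrating bar. For boundary control of the one-dimensional heat equation with a terminal $L^2$ target that is not attained, switches can accumulate only at $T$; see \cite{TW} and its references. Whether they ever do was open until Christof \cite{Chr} constructed a target with a chattering optimal control. In our results the target is not specially chosen, and the rate of accumulation is exact.

The question is also one about fourth order heat kernels. Their oscillation in $\R^d$ is classical \cite{EP,FGG}. Short time asymptotics for smooth variable coefficients and nearby points are due to Tintarev \cite{Tin}. Upper bounds with sharp constants are proved in \cite{BD,BB}, and upper bounds on manifolds in \cite{He}. To our knowledge, the sign changes have not been counted when the shortest path bends around the boundary, when several sources cancel to leading order, or when a coefficient is rough and depends on time.

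In the first part we treat the system linearised at a constant state. We prove \eqref{law} in every $\Omega$ and for every position of the points: each nonzero minimal control chatters at almost every point of $O$, or at one actuator at least (Theorem \ref{thm:lin}). If there is a unique $x_i$ with $f_i\ne0$ that is geodesically nearest to the control point, then $\rho$ is its geodesic distance. In particular, the sign changes of the kernel of $e^{-t\Delta^2}$, with the boundary conditions of \eqref{CH}, determine the geodesic distance of $\Omega$. We also show that nonnegative controls suffice, and we find the sharp small time cost for one actuator and one observation point.

In the second part we treat \eqref{CH} for any $F\in C^3(\R)$ and prove a refinement of \eqref{law} (Theorem \ref{thm:nonlin}). There we assume that $\nu$-almost every point is joined to the $x_i$ by segments in $\Omega$ of distinct lengths. In a convex domain this holds for every distributed control, and for all actuators off the bisectors of $\mathcal D$. The main difficulties are as follows.
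\begin{itemize}
\item In the first part we have no asymptotic expansion of the adjoint state. We write it as the real part of a function holomorphic in a half-plane, and count zeros from the growth of that function.
\item The growth rate has to be identified despite possible cancellations. We do so by inverting a transform which links it to the second order heat kernel.
\item In the second part the coefficient $F''(\varphi)$ perturbs an exponentially small oscillating term. The estimates must keep both the exact exponent and the power of $T-t$ in front of it.
\end{itemize}
Section 2 contains the first part and Section 3 the second.

\medskip\noindent\textbf{Preliminaries:} We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\mathcal M=C(\bar\Omega)'$, and $d_\Omega(x,y)$ for the infimum of the lengths of paths from $x$ to $y$ in $\Omega$. A function \emph{chatters with amplitude $M>0$ and switching times $t_n$} if $t_n\uparrow T$ strictly and it equals $M$ and $-M$ alternately, almost everywhere, on the intervals $(t_n,t_{n+1})$. We put
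\[
\zeta=e^{\ii\pi/3},\qquad\sigma=3\cdot4^{-4/3},\qquad P_r(v)=\tfrac14(v^2+r^2/v),\qquad v_r=(r^2/2)^{1/3}.
\]
For $r>0$, the function $P_r$ has its only minimum on $(0,\infty)$ at $v_r$, with $P_r(v_r)=\frac34v_r^2=\sigma r^{4/3}$ and $P_r''(v_r)=\frac32$. Note that $\kappa=(\sqrt3\sigma/2\pi)^3$.

Let $A=-\Delta$ with Neumann conditions and $S(t)=e^{-tA^2}$. Agmon's inequality and duality give, for $0<t\le T$ and $j=0,1$,
\begin{equation}\label{smooth}
\|A^jS(t)\|_{L^2\to C(\bar\Omega)}+\|A^jS(t)\|_{\mathcal M\to L^2}\le Ct^{-j/2-d/8},\qquad \|S(t)\|_{\mathcal M\to C(\bar\Omega)}\le Ct^{-d/4}.
\end{equation}
Let $p_\tau$ be the kernel of $e^{-\tau A}$. By \cite[Theorem 4.1]{CS}, applied to $A+1$, we have for $\re\tau>0$
\begin{equation}\label{gauss}
|p_\tau(x,y)|\le \frac{Ce^{\re\tau}}{(\re\tau)^{d/2}}\Big(1+\re\frac{|x-y|^2}{4\tau}\Big)^{d/2}\exp\Big(-\re\frac{|x-y|^2}{4\tau}\Big).
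\end{equation}
Varadhan's formula, in the version of Norris \cite{Nor}, states that
\begin{equation}\label{var}
\lim_{\tau\downarrow0}4\tau\log p_\tau(x,y)=-d_\Omega(x,y)^2,\qquad x,y\in\Omega .
\end{equation}
We use two facts about subharmonic functions in the plane.
\begin{enumerate}[label=(S\arabic*)]
\item \cite[Theorems 3.2.12, 3.2.13]{Hor} Let $u_n$ be subharmonic and locally uniformly bounded above on a connected open set. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{loc}$ to a subharmonic function $u$. If $u_n\to u$ in $L^1_{loc}$, then $\limsup\sup_Ku_n\le\sup_Ku$ for compact $K$, and the integrals of $u_n$ over a compact segment converge to that of $u$.
\item \cite{AH} Let $u\le0$, $u\not\equiv-\infty$, be subharmonic in $\re w>0$, and let $-\beta=\sup u(w)/\re w$. Then $u(Re^{\ii\theta})/R\to-\beta\cos\theta$ as $R\to\infty$, for almost every $\theta\in(-\pi/2,\pi/2)$.
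\end{enumerate}

\section{Switching problem for the linearised system in an arbitrary domain}

\textbf{Problem statement:} Let $a\in\R$ be a constant. We wish to describe the minimal controls of
\begin{equation}\label{lin}
\psi'+\Delta^2\psi-\Delta(a\psi)=U\nu,\qquad\psi(0)=0,
\end{equation}
with the boundary conditions of \eqref{CH}, for the endpoint map $\Lambda U=(\psi(x_i,T))_{i\le k}$. A nonzero initial state only translates the endpoint and does not affect minimality.

For $f\in\R^k$ let $\mu_f=\sum_if_i\delta_{x_i}$ and $\xi_f(\cdot,T-s)=e^{-s(A^2+aA)}\mu_f$. As in \eqref{smooth}, $|\xi_f(\cdot,T-s)|\le Cs^{-d/4}$. Duhamel's formula gives
\begin{equation}\label{dual}
f\cdot\Lambda U=\int_Q\xi_f\,U\,d\nu\,dt .
\end{equation}
By weak$^*$ compactness, every vector in the range of $\Lambda$ is reached by a minimal control.

\subsection{The adjoint problem}

We first express the fourth order semigroup through the heat semigroup at complex times. The formula is a rotated form of the Gaussian subordination used in \cite{Fun,AZ}. Let $\gamma_s(\varrho)=\sqrt{\zeta/(\pi s)}\,e^{-\zeta\varrho^2/(4s)}$, so that $|\gamma_s(\varrho)|=(\pi s)^{-1/2}e^{-\varrho^2/(8s)}$.

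\begin{lemma}\label{lem:rep}
For $b\in\R$ and $s>0$,
\begin{equation}\label{rep}
e^{-sb^2}=\re\int_0^\infty\gamma_s(\varrho)e^{-\varrho\bar\zeta b}\,d\varrho,\qquad
be^{-sb^2}=-\re\int_0^\infty\frac{\zeta^2\varrho}{2s}\gamma_s(\varrho)e^{-\varrho\bar\zeta b}\,d\varrho .
\end{equation}
\end{lemma}

\begin{proof}
Expand $e^{-\varrho\bar\zeta b}$ in powers of $b$. Since $\zeta^{3/2}=\ii$, the first integral equals
\[
\sum_{n\ge0}\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,n!}\,(2\ii b\sqrt s)^n .
\]
The odd terms are imaginary, and the term $n=2m$ is $(-sb^2)^m/m!$. For the second identity write $be^{-\varrho\bar\zeta b}=-\zeta\partial_\varrho e^{-\varrho\bar\zeta b}$ and integrate by parts. The boundary term $\zeta\gamma_s(0)$ is imaginary.
\end{proof}

Fix $f\in\R^k$ and $y\in\Omega\setminus\mathcal D$. For $\re\tau>0$ and $\re z>0$ set
\begin{equation}\label{defH}
h(\tau)=e^{-a\tau/2}\sum_if_i\,p_\tau(y,x_i),\qquad H(z)=\sqrt{\frac z\pi}\int_0^\infty e^{-zv^2/4}\,h(v/z)\,dv .
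\end{equation}
By \eqref{gauss} the integral converges locally uniformly in $z$. Thus $H$ is holomorphic, and it is real on the positive axis.

By the spectral theorem, the first identity in \eqref{rep} holds with $A+a/2$ in place of $b$, on real functions. It passes to the kernels off the diagonal, where \eqref{gauss} allows dominated convergence. Since $A^2+aA=(A+a/2)^2-a^2/4$, the substitution $\varrho=vs^{1/3}$ yields
\begin{equation}\label{xiH}
\xi_f(y,T-s)=e^{a^2s/4}\,\re H(\zeta s^{-1/3}).
\end{equation}

The next lemma counts the sign changes of such an expression. Its upper bound belongs to the theory of completely regular growth \cite{Lev}. Its lower bound adapts Backlund's device of controlling an argument through the zeros of a real part \cite[\S9.4]{Tit}.

\begin{lemma}\label{lem:count}
Let $H\not\equiv0$ be holomorphic in $\re z>0$ and real on the positive axis, with $|H(z)|\le C|z|^N$ for $\re z\ge1$.
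\begin{enumerate}[label=\roman*)]
\item There is $\beta\in[0,\infty)$, called the decay rate of $H$, such that
\begin{gather}
|H(z)|\le C|z|^Ne^{-\beta\re z}\quad\text{for }\re z\ge1,\label{up}\\
R^{-1}\log|H(Rz)|\to-\beta\re z\quad\text{in }L^1_{loc}(\re z>0)\text{ as }R\to\infty.\label{reg}
\end{gather}
\item If $\beta>0$, then $g(w)=\re H(\zeta w)$ changes sign $\frac{\sqrt3\beta}{2\pi}R+o(R)$ times in $[1,R]$, and
\[
R^{-1}\log\int_R^\infty|g(w)|w^{-4}dw\to-\beta/2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Proof of i). Apply (S2) to $u(w)=\log|H(1+w)|-\log(C|1+w|^N)$. The definition of $\beta$ gives \eqref{up}. Moreover $R^{-1}\log|H(1+Rw)|\to-\beta\re w$ almost everywhere, hence in $L^1_{loc}$ by (S1). A translation by $1/R$ gives \eqref{reg}.

Proof of ii). Put $\alpha=\sqrt3\beta/2$. The formula $g(w)=\frac12(H(\zeta w)+H(\bar\zeta w))$ extends $g$ holomorphically to $\Sigma=\{|\arg w|<\pi/6\}$. The limits \eqref{reg} for the two summands differ off the real axis. Therefore
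\begin{equation}\label{glim}
R^{-1}\log|g(Rw)|\to-\tfrac\beta2\re w+\alpha|\operatorname{Im}w|
\end{equation}
locally in measure, and then in $L^1_{loc}(\Sigma)$ by (S1). Apply $\frac1{2\pi}\Delta$ to \eqref{glim}. The zero counting measure of $g(R\,\cdot)$, divided by $R$, converges weakly to $\alpha/\pi$ times length measure on the real axis. Hence $g$ has at most $\alpha R/\pi+o(R)$ zeros in $[R,2R]$.

For the lower bound let $G(z)=e^{\beta z}H(z)$ and
\[
u_1(w)=\frac{G(\zeta w)+G(\bar\zeta w)}2,\qquad u_2(w)=\frac{G(\zeta w)-G(\bar\zeta w)}{2\ii}.
\]
These functions are holomorphic in $\Sigma$ and real for $w>0$, and
\begin{equation}\label{guv}
u_1(w)+\ii u_2(w)=G(\zeta w),\qquad g(w)=e^{-\beta w/2}\big(u_1(w)\cos\alpha w+u_2(w)\sin\alpha w\big).
\end{equation}
Take any sequence $R\to\infty$ and a closed disc $D\subset\Sigma$. By \eqref{up}, $R^{-1}\log|u_j(Rw)|\le o(1)$ locally uniformly. By \eqref{reg} and \eqref{guv}, there are an index $j$ and a subsequence along which $\sup_DR^{-1}\log|u_j(R\,\cdot)|\to0$. By (S1), a further subsequence converges in $L^1_{loc}$ to a nonpositive subharmonic function which attains the value $0$ on $D$. This limit vanishes identically, by the maximum principle. Taking Laplacians, we see that $u_j$ has $o(R)$ zeros in $[R,2R]$.

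Consider the points $w_n=(n+\frac{j-1}2)\pi/\alpha$. By \eqref{guv}, $g(w_n)=(-1)^ne^{-\beta w_n/2}u_j(w_n)$. So $g$ changes sign in every interval $[w_n,w_{n+1}]$ on which $u_j$ has no zero. This gives at least $\alpha R/\pi-o(R)$ sign changes in $[R,2R]$ along the subsequence. As the original sequence was arbitrary, the same bound holds as $R\to\infty$. Summing the two bounds over dyadic intervals proves the count.

In the last assertion the upper bound follows from \eqref{up}. For $\delta>0$, Jensen's inequality, \eqref{glim} and (S1) give
\[
\frac1R\log\Big(\frac1{\delta R}\int_R^{(1+\delta)R}|g|\,dw\Big)\ge\frac1{\delta}\int_1^{1+\delta}\frac{\log|g(Rw)|}R\,dw\to-\frac\beta2\Big(1+\frac\delta2\Big).
\]
Letting $\delta\to0$ gives the lower bound.
\end{proof}

We now compute the decay rate of the function in \eqref{defH}. Define $\rho=\rho_f(y)$ by
\begin{equation}\label{rho}
\rho^2=-\limsup_{\tau\downarrow0}4\tau\log\Big|\sum_if_i\,p_\tau(y,x_i)\Big|,\qquad\rho\in(0,\infty].
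\end{equation}
It is positive by \eqref{gauss}, and it does not depend on $a$.

\begin{lemma}\label{lem:rate}
If $h\not\equiv0$, then $\rho<\infty$, the function $H$ in \eqref{defH} satisfies the hypotheses of Lemma \ref{lem:count}, and its decay rate is $\beta=\sigma\rho^{4/3}$.
\end{lemma}

\begin{proof}
Let $0<r<r_1<\rho$ and $c=1+|a|/2$. We claim that
\begin{equation}\label{hb}
|h(1/w)|\le C\Big(\frac{|w|^2}{\re w}\Big)^{d/2}\exp\Big(c\re\frac1w-\frac{r^2}4\re w\Big),\qquad\re w>0 .
\end{equation}
For $\re w\le1$ this follows from \eqref{gauss}. In $\re w\ge1$ the function $w^{-d}h(1/w)$ is bounded by \eqref{gauss}, and on the real axis it is $O(e^{-r_1^2w/4})$ by \eqref{rho}. The Phragm\'en-Lindel\"of theorem (see \cite[Proposition 2.2]{CS}) shows that it is $O(e^{-r_1^2\re w/4})$ in that half-plane. This proves \eqref{hb}.

Taking $w=z/v$ with $\re z\ge1$, we obtain
\[
|H(z)|\le C|z|^{d+1/2}\int_0^\infty v^{-d/2}e^{cv-P_r(v)\re z}dv\le C|z|^{d+1/2}e^{-\sigma r^{4/3}\re z}.
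\]
Next, the substitution $v=z\tau$ for $z>0$, followed by analytic continuation, gives
\[
\sqrt{\pi/\lambda}\;H(\lambda^{1/3})=\int_0^\infty e^{-\lambda\tau^2/4}h(\tau)\,d\tau,\qquad\re\lambda>0 .
\]
The right side is the Laplace transform of $2h(\tau)/\tau$ in the variable $\tau^2/4$. Hence $H\not\equiv0$, and Lemma \ref{lem:count} applies. By \eqref{reg}, $\beta\ge\sigma r^{4/3}$ for all $r<\rho$. So $\rho<\infty$ and $\beta\ge\sigma\rho^{4/3}$.

Conversely, let $r>0$ satisfy $\sigma r^{4/3}<\beta$. On the line $\re\lambda=m^3$, $m\ge1$, we have $\re\lambda^{1/3}\ge\max(m,|\lambda|^{1/3}/2)$, because $\cos\theta\le\cos^3(\theta/3)$ for $|\theta|<\pi/2$. Laplace inversion on this line and \eqref{up} give
\[
|h(\tau)|\le C\tau\exp\big(m^3\tau^2/4-\sigma r^{4/3}m\big),
\]
with $C$ independent of $m$. For small $\tau$ choose $m=v_r/\tau$. The exponent becomes $-v_r^3/(2\tau)=-r^2/(4\tau)$. Thus $\rho\ge r$, and so $\beta\le\sigma\rho^{4/3}$.
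\end{proof}

\begin{theorem}[Oscillation of the adjoint state]\label{thm:adj}
Let $a\in\R$, $f\in\R^k\setminus\{0\}$ and $y\in\Omega\setminus\mathcal D$. Exactly one of the following holds.
\begin{enumerate}[label=\roman*)]
\item $h\equiv0$ and $\xi_f(y,\cdot)\equiv0$.
\item $\rho=\rho_f(y)$ is finite, the zeros of $\xi_f(y,\cdot)$ in $[0,T)$ are isolated, and its sign changes form a sequence $t_n\uparrow T$ satisfying \eqref{law}. Moreover,
\begin{equation}\label{size}
\lim_{s\downarrow0}s^{1/3}\log\int_{T-s}^T|\xi_f(y,t)|\,dt=-\frac\sigma2\rho^{4/3}.
\end{equation}
\end{enumerate}
Let $\rho_0=\min\{d_\Omega(y,x_i):f_i\ne0\}$. Then $\rho\ge\rho_0$. If the nonzero $f_i$ with $d_\Omega(y,x_i)=\rho_0$ all have the same sign, then ii) holds and $\rho=\rho_0$.
\end{theorem}

\begin{proof}
If $h\equiv0$, then i) follows from \eqref{xiH}. Otherwise we apply Lemmas \ref{lem:count} and \ref{lem:rate} with $w=(T-t)^{-1/3}$. The function $g$ is real analytic on $(0,\infty)$, and its $n$-th sign change after $T^{-1/3}$ is asymptotic to $2\pi n/(\sqrt3\sigma\rho^{4/3})$. This is \eqref{law}. Since $dt=3w^{-4}dw$, we also get \eqref{size}. The statements about $\rho_0$ follow from \eqref{var} and \eqref{rho}.
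\end{proof}

\subsection{The minimal norm control problem}

The following separation argument is standard. We state it so that it also applies in Section 3.

\begin{lemma}\label{lem:sep}
Let $\Lambda:\mathcal U\to\R^k$ be a linear map satisfying \eqref{dual}, with $\xi_f\in L^1(\nu\otimes dt)$. Suppose that $M=\|U\|_\infty>0$ and that $\Lambda V\ne\Lambda U$ whenever $\|V\|_\infty<M$. Then there is $f$ such that $\xi_f\neq0$ in $L^1(\nu\otimes dt)$ and $U=M\sgn\xi_f$ almost everywhere on $\{\xi_f\ne0\}$.
\end{lemma}

\begin{proof}
Let $E$ be the range of $\Lambda$. The set $\{\Lambda V:\|V\|_\infty<M\}$ is convex, is open in $E$, and omits $\Lambda U$. So some $f\in E\setminus\{0\}$ separates it from $\Lambda U$. By \eqref{dual} this means $M\int|\xi_f|\le\int\xi_fU$, which gives the formula for $U$. Writing $f=\Lambda V_0$, we find $\int\xi_fV_0=|f|^2\ne0$.
\end{proof}

\begin{theorem}\label{thm:lin}
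Let $a\in\R$ and let $U\ne0$ be a minimal control for \eqref{lin}. There are $f\in\R^k\setminus\{0\}$ and a set $Y$ with $\nu(Y)>0$ such that, for $y\in Y$, the function $U(y,\cdot)$ chatters with amplitude $\|U\|_\infty$ and switching times satisfying \eqref{law} with $\rho=\rho_f(y)\in(0,\infty)$. For a single actuator, and for a distributed control, $Y$ has full $\nu$-measure.
\end{theorem}

\begin{proof}
Take $f$ from Lemma \ref{lem:sep}. Since $\nu(\mathcal D)=0$, case ii) of Theorem \ref{thm:adj} holds on a set of positive $\nu$-measure. By Fubini's theorem, $U(y,\cdot)=\|U\|_\infty\sgn\xi_f(y,\cdot)$ for $\nu$-almost every $y$ in that set. This proves the first assertion and settles the case of one actuator. The function $e^{-A}\mu_f$ is real analytic in $\Omega$ and is not identically zero. Hence case i) occurs only on a Lebesgue null set, which settles the distributed case.
\end{proof}

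\begin{coro}\label{cor:pos}
Let $a\in\R$.
\begin{enumerate}[label=\roman*)]
\item For every $T>0$, each vector in the range of $\Lambda$ is reached by a control $U\ge0$.
\item Let $k=1$, $\nu=\delta_y$ and $\omega\ne0$. As $T\downarrow0$, the least norm of a control with $\psi(x_1,T)=\omega$ is
\[
\exp\Big(\big(\tfrac\sigma2\,d_\Omega(y,x_1)^{4/3}+o(1)\big)T^{-1/3}\Big).
\]
\end{enumerate}
\end{coro}

\begin{proof}
Suppose that the convex cone $\{\Lambda U:U\ge0\}$ is not the whole range $E$. Then it lies in a closed half-space of $E$, so $\xi_f\ge0$ almost everywhere for some $f\in E\setminus\{0\}$. Theorem \ref{thm:adj} forces $\xi_f=0$ almost everywhere. By \eqref{dual}, $f$ is orthogonal to $E$, a contradiction. In ii) the least norm is $|\omega|/\int_0^T|\xi_1(y,t)|dt$, and \eqref{size} applies.
\end{proof}

\begin{remark}\label{rem:disc}
Case i) of Theorem \ref{thm:adj} does occur. Let $\Omega$ be a disc with one actuator at its centre $y$, and let $|x_1-y|=|x_2-y|$. All solutions of \eqref{lin} are radial, so $\psi(x_1,T)=\psi(x_2,T)$. The controllability statement in \cite[Theorem 3.5]{DG} therefore needs a condition on the position of the points. Corollary \ref{cor:onto} below supplies a sufficient one.
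\end{remark}

\section{Switching problem for the semilinear system}

\textbf{Problem statement:} We now describe the minimal controls of \eqref{CH} near time $T$, under the following assumptions.
\begin{enumerate}
\item[\textbf{[A1]}] $F\in C^3(\R)$ and $\varphi_0\in D(A)$.
\item[\textbf{[A2]}] For $\nu$-almost every $y$, the segments $[y,x_i]$, $1\le i\le k$, lie in $\Omega$ and have positive, pairwise distinct lengths.
\end{enumerate}

\subsection{Wellposedness of the system}

Define
\[
\mathcal Ku(t)=\int_0^tAS(t-s)u(s)\,ds,\qquad\mathcal BU(t)=\int_0^tS(t-s)\big(U(s)\nu\big)\,ds .
\]
The singularities in \eqref{smooth} are integrable because $d\le3$, and $D(A^q)$ embeds in a H\"older space for $d/4<q<1$. The usual estimates for analytic semigroups therefore show that $\mathcal K$ and $\mathcal B$ map $L^\infty(0,T;L^2)$ and $\mathcal U$ boundedly into a H\"older space on $\bar Q$. By a solution of \eqref{CH} we mean $\varphi\in C(\bar Q)$ with
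\begin{equation}\label{mild}
\varphi+\mathcal KF'(\varphi)=S(\cdot)\varphi_0+\mathcal BU .
\end{equation}
A solution is unique and H\"older continuous. By contraction it exists locally in time, and it continues as long as it stays bounded. We call $U$ \emph{admissible} if the solution exists on $[0,T]$. Minimality refers to admissible controls.

For $a\in L^\infty(Q)$ the Volterra operator $\psi\mapsto\psi+\mathcal K(a\psi)$ is invertible on $C(\bar Q)$ by its Neumann series. The equation $\psi+\mathcal K(a\psi)=\mathcal BU$ thus defines the solution of \eqref{lin} for variable $a$, and its endpoint map $\Lambda$.

With $b(s)=a(\cdot,T-s)$, the adjoint state is $\xi_f(\cdot,T-s)=\eta(s)$, where
\begin{equation}\label{eta}
\eta(s)=S(s)\mu_f-\int_0^sS(s-t)\big(b(t)A\eta(t)\big)dt .
\end{equation}
Applying $A$ turns \eqref{eta} into a Volterra equation for $A\eta$ in $L^1(0,T;L^2)$. Its Neumann series converges by \eqref{smooth}, and
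\begin{equation}\label{etab}
\|A\eta(s)\|\le Cs^{-1/2-d/8},\qquad\|\eta(s)\|_{C(\bar\Omega)}\le Cs^{-d/4}.
\end{equation}
For $s>0$, $\eta$ is continuous and is a strong solution of $\eta'+\Delta^2\eta=b\Delta\eta$. Comparing the two Neumann series term by term, using Fubini's theorem and the symmetry of $S$, we obtain \eqref{dual} again.

\begin{prop}\label{prop:wp}
Assume \textbf{\emph{[A1]}}.
\begin{enumerate}[label=\roman*)]
\item The admissible controls form an open set on which $\mathcal E$ is $C^1$. The derivative $\mathcal E'(U)$ is the map $\Lambda$ associated with $a=F''(\varphi)$.
\item If $F$ is the double well, or if $|F'(s)|\le C(1+|s|)$, then every control is admissible and every reachable vector is reached by a minimal control.
\end{enumerate}
\end{prop}

\begin{proof}
Part i) is the implicit function theorem applied to \eqref{mild}. For ii) it suffices to bound $\sup|\varphi|$ on the interval of existence in terms of $\|U\|_\infty$. Solutions are then global. Along a minimising sequence they are bounded in a H\"older norm, so we may pass to a weak$^*$ limit of the controls in \eqref{mild}. For $F'$ of linear growth the bound follows from Gronwall's lemma.

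For the double well we subtract the linear part, as in \cite{DD}. By \eqref{smooth}, $W=S(\cdot)\varphi_0+\mathcal BU$ is bounded in $L^\infty(0,T;D(A))$. Thus $W$ is bounded, and $\nabla W$ is bounded in $L^\infty(0,T;L^6)$. Put $u=\varphi-W$. On compact intervals of existence, maximal regularity gives $u\in L^2(D(A))$. Hence $F'(\varphi)\in L^2(D(A))$, and so $u\in L^2(D(A^2))\cap H^1(L^2)$. Testing $u'+A^2u+AF'(\varphi)=0$ with $u$ gives
\[
\tfrac12\tfrac d{dt}\|u\|^2+\|\Delta u\|^2+3\|\varphi\nabla u\|^2\le3\|\varphi\nabla W\|^2+C(1+\|\nabla u\|^2)\le C(1+\|u\|_{H^1}^2).
\]
By interpolation and Gronwall's lemma, $u$ is bounded in $L^\infty(L^2)\cap L^2(H^2)$, and $u^2$ is bounded in $L^2(H^1)\subset L^2(L^6)$. The function $N=F'(u+W)-F'(u)$ satisfies
\[
|\nabla N|\le C(1+|u|)|\nabla u|+C(1+u^2)|\nabla W|,
\]
so $\nabla N$ is bounded in $L^2(L^2)$. Testing with $Au+F'(u)$ now gives
\[
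\frac d{dt}\int_\Omega\Big(\tfrac12|\nabla u|^2+F(u)\Big)dx\le\tfrac14\|\nabla N\|^2 .
\]
Therefore $u$ is bounded in $L^\infty(H^1)$, and $F'(\varphi)$ in $L^\infty(L^2)$. Equation \eqref{mild} then bounds $\sup|\varphi|$.
\end{proof}

\subsection{The adjoint problem}

We use the exponential weights of Davies, as in \cite{BD}. Lemma \ref{lem:rep} lets us transfer them from the heat semigroup without loss in the exponent. For $\theta\in\R^d$ let $\|u\|_\theta^2=\int_\Omega e^{2\theta\cdot x'}|u(x')|^2dx'$.

Let $p^0_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/(4\tau)}$. If $\chi\in C_c^\infty(\Omega)$ equals $1$ near $x$, then Duhamel's formula along the ray $\tau=\varrho\bar\zeta$ reads
\begin{equation}\label{param}
p_\tau(\cdot,x)=\chi\,p^0_\tau(\cdot-x)+\int_0^\tau e^{-(\tau-\tau')A}[\Delta,\chi]\,p^0_{\tau'}(\cdot-x)\,d\tau' .
\end{equation}

\begin{lemma}\label{lem:weight}
Let $\lambda=|\theta|\ge1$, $0<\lambda^3s\le C_0$ and $\ell(s)=\lambda^2s+\sqrt s$. For real $u\in L^2(\Omega)$, for $x$ in a compact subset of $\Omega$, and for $j=0,1$,
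\[
\|AS(s)u\|_\theta\le C\frac{\ell(s)}se^{8\lambda^4s}\|u\|_\theta,\qquad
\|A^jS(s)\delta_x\|_\theta\le C\Big(\frac{\ell(s)}s\Big)^j\ell(s)^{-d/4}e^{\theta\cdot x+8\lambda^4s}.
\]
The constant $C$ does not depend on $\theta$, $s$, $x$ or $u$.
\end{lemma}

\begin{proof}
Let $w(\varrho)$ be the product of $e^{-\varrho\bar\zeta A}u$ and the weight $e^{\theta\cdot x'}$. Integration by parts gives
\begin{align*}
\tfrac12\tfrac d{d\varrho}\|w\|^2&=-\re\Big(\bar\zeta\int_\Omega(\nabla w-\theta w)\cdot(\nabla\bar w+\theta\bar w)\Big)\\
&\le-\tfrac12\|\nabla w\|^2+\tfrac12\lambda^2\|w\|^2+\sqrt3\lambda\|w\|\|\nabla w\|\le2\lambda^2\|w\|^2 .
\end{align*}
Hence
\begin{equation}\label{w1}
\|e^{-\varrho\bar\zeta A}u\|_\theta\le e^{2\lambda^2\varrho}\|u\|_\theta .
\end{equation}
We claim also that
\begin{equation}\label{w2}
\|p_{\varrho\bar\zeta}(\cdot,x)\|_\theta\le C(\varrho^{-d/4}+\lambda^{d/4})e^{\theta\cdot x+2\lambda^2\varrho}.
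\end{equation}
In \eqref{param} take $\chi=1$ on $B(x,\delta)$, supported in $B(x,2\delta)\subset\Omega$. Completing the square bounds the weighted norm of the first term by $C\varrho^{-d/4}e^{\theta\cdot x+2\lambda^2\varrho}$. For $\varrho'=|\tau'|\le\varrho_0:=\delta/(32\lambda)$,
\[
e^{-\theta\cdot x}\|[\Delta,\chi]p^0_{\tau'}(\cdot-x)\|_\theta\le C(\varrho')^{-1-d/2}e^{2\lambda\delta-\delta^2/(8\varrho')}\le C(\varrho')^{-1-d/2}e^{-\delta^2/(16\varrho')}\le C .
\]
With \eqref{w1} this proves \eqref{w2} for $\varrho\le\varrho_0$. For larger $\varrho$, apply \eqref{w1} starting from $\varrho_0$.

Next, $2\lambda^2\varrho-\varrho^2/(8s)=8\lambda^4s-(\varrho-8\lambda^2s)^2/(8s)$. Therefore, for every $m>-1$,
\[
\int_0^\infty\varrho^m|\gamma_s(\varrho)|e^{2\lambda^2\varrho}d\varrho\le C_m\,\ell(s)^me^{8\lambda^4s}.
\]
The identities \eqref{rep} hold with $A$ in place of $b$, applied to $u$ or to $\delta_x$. Indeed, the integrals converge in $L^2$ because $d/4<1$, and the identities can be tested on eigenfunctions. Insert \eqref{w1} and \eqref{w2} in them. Since $\lambda\ell(s)\le C_0+\sqrt{C_0}$, we have $\lambda^{d/4}\le C\ell(s)^{-d/4}$, and the lemma follows.
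\end{proof}

For $r,s>0$ define an amplitude and a phase by
\[
\mathcal A_r(s)=\frac2{\sqrt3}(4\pi v_r)^{-d/2}s^{-d/6}\exp\Big(-\frac\sigma2r^{4/3}s^{-1/3}\Big),\qquad
\vartheta_r(s)=\frac{\sqrt3}2\sigma r^{4/3}s^{-1/3}-\frac{d\pi}6 .
\]

\begin{prop}\label{prop:asym}
Let $a\in L^\infty(Q)$, and let $\eta_x$ solve \eqref{eta} with $\delta_x$ in place of $\mu_f$. If $[x,y]\subset\Omega$ and $r=|x-y|>0$, then
\[
\eta_x(y,s)=\mathcal A_r(s)\big(\cos\vartheta_r(s)+O(s^{1/3})\big)\quad\text{as }s\downarrow0,
\]
locally uniformly with respect to such $y$.
\end{prop}

\begin{proof}
\emph{Step 1: the case $a=0$.} In \eqref{param} choose $\chi=1$ in a neighbourhood of $[x,y]$. There is $\delta>0$ such that each $x'\in\operatorname{supp}\nabla\chi$ satisfies
\[
|x'-x|\ge\delta,\qquad|x'-y|\ge\delta,\qquad|x'-x|+|x'-y|\ge r+\delta .
\]
We estimate the integral in \eqref{param} at $y$ by \eqref{gauss}. Negative powers of the times are absorbed by a small fraction of the Gaussian factors. Moreover,
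\[
\frac{|y-x'|^2}{\varrho-\varrho'}+\frac{|x'-x|^2}{\varrho'}\ge\frac{(r+\delta)^2}\varrho,\qquad0<\varrho'<\varrho .
\]
With $r_1=r+\delta/2$ we obtain $|p_{\varrho\bar\zeta}(y,x)-p^0_{\varrho\bar\zeta}(y-x)|\le Ce^{\varrho-r_1^2/(8\varrho)}$.

Now use \eqref{rep} with $\varrho=vs^{1/3}$ and $z=\zeta s^{-1/3}$. This gives
\[
(S(s)\delta_x)(y)=\re\Big[\sqrt{\frac z\pi}\int_0^\infty\Big(\frac z{4\pi v}\Big)^{d/2}e^{-zP_r(v)}dv\Big]+O\big(s^{-1/6}e^{-\frac\sigma2r_1^{4/3}s^{-1/3}}\big).
\]
By Laplace's method for a complex parameter \cite[Chapter 4]{Olv}, the bracket equals
\[
\frac2{\sqrt3}\Big(\frac z{4\pi v_r}\Big)^{d/2}e^{-\sigma r^{4/3}z}\big(1+O(|z|^{-1})\big).
\]
Taking the real part proves the assertion for $a=0$.

\emph{Step 2: the perturbation.} Fix a small $s$, and take $\lambda=(r/(32s))^{1/3}$ and $\theta=\lambda(y-x)/r$. Then Lemma \ref{lem:weight} applies at all times $t\le s$. Also $\ell(s)$ is comparable to $s^{1/3}$, and
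\begin{equation}\label{expo}
8\lambda^4s-\theta\cdot(y-x)=-\tfrac34\lambda r=-\tfrac\sigma2r^{4/3}s^{-1/3}.
\end{equation}
Put
\[
n(t)=\ell(t)/t,\qquad m(t)=n(t)\ell(t)^{-d/4},\qquad X(t)=e^{-\theta\cdot x-8\lambda^4t}\|A\eta_x(t)\|_\theta .
\]
By \eqref{eta} and Lemma \ref{lem:weight}, $X\le Cm+C\,n*X$ on $(0,s]$, where $*$ denotes convolution in time.

The functions $n$, $m$ and $\ell^{-d/4}$ decrease, and they change by a bounded factor when $t$ is halved. Since $n\le2\ell'$, and $\ell(t')\ge\ell(t)t'/t$ for $t'\le t$, we have
\[
\int_0^tn\le2\ell(t),\qquad\int_0^tm\le C\ell(t)^{1-d/4},\qquad\int_0^t\ell^{-d/4}\le Ct\,\ell(t)^{-d/4}.
\]
Splitting the convolutions at $t/2$ therefore gives
\[
n*m\le C\ell m,\qquad\ell^{-d/4}*m\le C\ell^{1-d/2}.
\]
The number $X^*=\sup_{(0,s]}X/m$ is finite by \eqref{etab}, because $m(t)\ge t^{-1/2-d/8}$. It satisfies $X^*\le C+C\ell(s)X^*$. Hence $X^*\le C$ for small $s$. Finally, by \eqref{eta}, Lemma \ref{lem:weight} and \eqref{expo},
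\begin{align*}
|\eta_x(y,s)-(S(s)\delta_x)(y)|&\le\|a\|_{L^\infty}\int_0^s\|S(s-t)\delta_y\|_{-\theta}\,\|A\eta_x(t)\|_\theta\,dt\\
&\le C\ell(s)^{1-d/2}e^{-\frac\sigma2r^{4/3}s^{-1/3}}\le Cs^{1/3}\mathcal A_r(s).
\end{align*}
All constants in both steps are locally uniform in $y$.
\end{proof}

\begin{theorem}[Zeros of the adjoint state for a variable coefficient]\label{thm:var}
Let $a\in L^\infty(Q)$ and $f\neq0$, and let $y$ have the property in \textbf{\emph{[A2]}}. Let $x_\iota$ be the point nearest to $y$ among those with $f_i\ne0$, and let $r=|y-x_\iota|$. Then
\begin{equation}\label{xias}
\xi_f(y,T-s)=f_\iota\,\mathcal A_r(s)\big(\cos\vartheta_r(s)+O(s^{1/3})\big).
\end{equation}
If $a$ is H\"older continuous, the zeros of $\xi_f(y,\cdot)$ close to $T$ are simple. They form a sequence $t_n\uparrow T$ which satisfies, for some integer $n_0$,
\begin{equation}\label{law2}
T-t_n=\kappa\,r^4\Big(n+n_0+\frac12+\frac d6+O\big(n^{-1}\big)\Big)^{-3}.
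\end{equation}
\end{theorem}

\begin{proof}
We have $\eta=\sum_if_i\eta_{x_i}$. By Proposition \ref{prop:asym}, the terms with $i\ne\iota$ are exponentially smaller than $\mathcal A_r(s)$. This proves \eqref{xias}, uniformly in a neighbourhood of $y$. Consequently every small zero of $\eta(y,\cdot)$ lies in one of the intervals
\[
I_j=\{s:|\vartheta_r(s)-(j+\tfrac12)\pi|\le C/j\},
\]
and each $I_j$ with $j$ large contains a zero. Solving for $s$ gives \eqref{law2}, once we know that this zero is unique and simple.

Let $s_0$ be small, $\varepsilon=s_0^{1/3}$ and $\beta=\sigma r^{4/3}$. For $|x'|\le1$ and $|t'|\le1$ put
\[
Z(x',t')=\frac{\eta(y+\varepsilon x',s_0+\varepsilon^4t')}{f_\iota\,\mathcal A_r(s_0)} .
\]
On this cylinder the distance to $x_\iota$ is $r+O(\varepsilon)$, and $(s_0+\varepsilon^4t')^{-1/3}=\varepsilon^{-1}-t'/3+O(\varepsilon)$. By \eqref{xias}, $Z$ is bounded independently of $s_0$, and
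\begin{equation}\label{Zlim}
Z(0,t')-e^{\beta t'/6}\cos\big(\vartheta_r(s_0)-\tfrac{\sqrt3}6\beta t'\big)\to0\quad\text{uniformly as }s_0\to0 .
\end{equation}
Moreover $\partial_{t'}Z+\Delta^2Z=\varepsilon^2b\,\Delta Z$, and the rescaled coefficient is bounded in a H\"older norm. Interior regularity and Schauder estimates for parabolic equations of higher order \cite{Sol} bound a H\"older norm of $\partial_{t'}Z$ on a smaller cylinder by $C\sup|Z|$. By interpolation, \eqref{Zlim} holds in $C^1([-\frac12,\frac12])$.

For $s_0\in I_j$ we conclude that $\partial_{t'}Z(0,0)=(-1)^j\frac{\sqrt3}6\beta+o(1)$. So $\partial_s\eta(y,\cdot)$ does not vanish on $I_j$ when $j$ is large, as required.
\end{proof}

\begin{coro}\label{cor:onto}
Assume \textbf{\emph{[A2]}}. For all $a\in L^\infty(Q)$ and $\omega\in\R^k$, there is a control $U\ge0$ for which the solution of \eqref{lin} satisfies $\psi(x_i,T)=\omega_i$ for $1\le i\le k$.
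\end{coro}

\begin{proof}
Otherwise the convex cone $\{\Lambda U:U\ge0\}$ lies in a closed half-space. Then $\xi_f\ge0$ almost everywhere for some $f\ne0$, contrary to \eqref{xias}.
\end{proof}

\subsection{The nonlinear problem}

It remains to pass from the adjoint state to the control. The potential enters the resulting law only through the choice of $x_\iota$, the integer $n_0$ and the remainder.

\begin{theorem}\label{thm:nonlin}
Assume \textbf{\emph{[A1]}} and \textbf{\emph{[A2]}}, and let $U\ne0$ be a minimal control for \eqref{CH}. There is $f\in\R^k\setminus\{0\}$ such that, for $\nu$-almost every $y$, the function $U(y,\cdot)$ chatters with amplitude $\|U\|_\infty$. Its switching times satisfy \eqref{law2}, with $r=\min\{|y-x_i|:f_i\ne0\}$ and an integer $n_0=n_0(y)$. In particular, \eqref{law} holds with $\rho=r$.
\end{theorem}

\begin{proof}
Let $M=\|U\|_\infty$, $a=F''(\varphi)$ and $\Lambda=\mathcal E'(U)$. The coefficient $a$ is H\"older continuous. By Corollary \ref{cor:onto}, $\Lambda$ has a linear right inverse $J:\R^k\to\mathcal U$.

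Suppose that $\Lambda V=\Lambda U$ for some $V$ with $\|V\|_\infty<M$. By Proposition \ref{prop:wp} and the implicit function theorem, the equation
\[
\mathcal E\big(U+\varepsilon(V-U)+Jc\big)=\mathcal E(U)
\]
has a solution $c=c(\varepsilon)=o(\varepsilon)$ as $\varepsilon\downarrow0$. The control on the left is admissible, and its norm is at most $M-\varepsilon(M-\|V\|_\infty)+o(\varepsilon)$. For small $\varepsilon$ this contradicts minimality.

Hence Lemma \ref{lem:sep} applies. It gives $f\ne0$ with $U=M\sgn\xi_f$ almost everywhere on $\{\xi_f\ne0\}$. The conclusion follows from Fubini's theorem and Theorem \ref{thm:var}.
\end{proof}

\begin{remark}
For the double well, under \textbf{[A1]} and \textbf{[A2]}, the map $\mathcal E$ is a submersion. The reachable vectors therefore form an open set containing $\mathcal E(0)$. By Proposition \ref{prop:wp}, each of them other than $\mathcal E(0)$ has a nonzero minimal control, and every such control chatters. Unlike Theorem \ref{thm:lin}, Theorem \ref{thm:nonlin} relies on \textbf{[A2]}. We do not know whether \eqref{law} persists for the semilinear system without it.
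\end{remark}

\end{document}
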